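\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\stheta}{\theta^\star}
\newcommand{\htheta}{\hat\theta}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\One}[1]{\|#1\|_1}
\newcommand{\Fish}[1]{\|#1\|_{\mathcal{F}^\star}}

\title{Almost Strong Convexity of Exponential Families:\\[0.05in]
\Large A Short Proof and a Sharp Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kakade, Shamir, Sridharan and Tewari showed that, near the optimal
parameter, the excess log loss of an exponential family lies between
$1/4$ and $3/4$ of the Fisher risk. We derive their theorem from one
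elementary estimate for a single random variable, followed by Jensen's
inequality. The shorter proof also weakens both of their preconditions,
and the Fisher radius it reaches cannot be enlarged. Their risk bound for
$L_1$ regularization follows in a few more lines.
\end{abstract}

\section{Introduction}

Fast rates for likelihood methods depend on curvature: a parameter with
small excess loss has to be close to the optimal one. For the square loss
this is an identity. For a general exponential family the loss is
approximately quadratic only near its minimum, and in high dimensions one
needs an explicit size for that neighborhood.

Kakade, Shamir, Sridharan and Tewari~\cite{KSST} gave such a size in
terms of one number $\alpha$, which bounds the growth of either the
standardized moments or the standardized cumulants at the optimum. Their
main theorem \cite[Theorem~3.4]{KSST} says that the excess loss is
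between $1/4$ and $3/4$ of the Fisher risk, provided that the excess loss
is at most $1/(65\alpha^2)$ or the Fisher risk is at most
$1/(16\alpha^2)$. They used it to extend the restricted eigenvalue
analysis of the Lasso~\cite{BRT} to general exponential families.

\paragraph{Our Contributions and Related Work}

Our main contribution is a simpler proof of this theorem, for both
moments and cumulants and under either precondition. The original proof
starts from the analyticity of the partition function. It expands the
loss along a segment, subject to convergence (Lemma~3.5 there), estimates
the expansions at a clipped step size (Lemma~5.1), transfers the clipped
estimates to the loss (Lemma~5.2), and ends with a case analysis. We
replace this chain by one lemma about $\E e^X$, using three observations.
\begin{enumerate}
\item The even moments of $X$ sum to $\E\cosh X$. So the geometric series
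which bounds the expansion also justifies it, and no analyticity theorem
is needed.
\item In the moment case, the lower bound needs no infinite series. The
exponential lies above its cubic Taylor polynomial, and four moments
suffice.
\item The loss precondition implies the Fisher precondition, by one
application of Jensen's inequality at the end. So no step size has to be
carried through the estimates.
\end{enumerate}
The thresholds improve to $1/(36\alpha^2)$ and $1/(9\alpha^2)$, and the
second is optimal in the cumulant case.

We keep three ideas from~\cite{KSST}: summing a geometric series, which
goes back to Bernstein~\cite{Bernstein}; controlling a logarithm by the
fact that kurtosis is at least one; and shrinking a distant parameter
toward the optimum. Domination by $\cosh$ and truncation of the
exponential at an odd order are standard devices. What we add is the
shorter argument they allow, and the improved thresholds.

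We know of no other proof of the full theorem. The closest estimate is
that of Fan, Grama and Liu \cite[Lemmas~4.1 and~4.3]{FGL}, who bound a
cumulant generating function on both sides under the moment condition,
using the whole series and leaving the constants unspecified. The
cumulant condition is a form of the Statulevi\v{c}ius condition, under
which the expansion of the cumulant generating function is classical; see
the survey~\cite{DJS}. Self-concordance also yields local quadratic
bounds~\cite{Bach,OB,Liu}. It works with a bound on the third derivative
over a range of parameters, whereas $\alpha$ refers to the optimum alone.

Finally, we deduce the $L_1$ risk bound \cite[Theorem~4.2]{KSST} under a
weaker condition on the regularization parameter. This step is the usual
argument of~\cite{BRT,KSST}. We do not revisit the two stage refitting
procedure of~\cite{KSST}.

\section{The Setting}

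Consider the densities, with respect to a fixed measure on $\R^p$,
\[
P(t|\theta)=h_t\exp\{\inner{\theta,t}-\log Z(\theta)\},
\qquad \theta\in\Theta=\{\theta: Z(\theta)<\infty\}.
\]
The data come from a distribution $D$ with finite mean, which need not
belong to the family. The loss is $\Loss(\theta)=\E_D[-\log P(t|\theta)]$
on $\Theta$ and $+\infty$ elsewhere. As in~\cite{KSST}, we assume that it
attains a finite minimum at an interior point $\stheta$ of $\Theta$.

Write $\E$, without a subscript, for expectation under
$P(\cdot|\stheta)$. The gradient of $\log Z$ at $\stheta$ is $\E t$, so
optimality gives $\E_Dt=\E t$. The Hessian there is the Fisher
information $\mathcal{F}^\star=\mathrm{Cov}(t)$. We put
$\Fish{v}^2=v^\top\mathcal{F}^\star v$ and call
$\Fish{\theta-\stheta}^2$ the Fisher risk.

Both quantities of interest are determined by the centered random
variable $X=\inner{\theta-\stheta,\,t-\E t}$:
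\begin{equation}\label{eq:reduce}
\begin{aligned}
\Fish{\theta-\stheta}^2&=\E X^2,\\
\Loss(\theta)-\Loss(\stheta)
&=\log\frac{Z(\theta)}{Z(\stheta)}-\inner{\theta-\stheta,\E t}
=\log\E e^X .
\end{aligned}
\end{equation}
The proofs of the results below are collected in the appendix.

\section{(Almost) Strong Convexity}\label{sec:strong}

We recall the growth condition, give a family which meets it with
equality, and then state the theorem.

\subsection{Analytic Standardized Moments and Cumulants}

Let $X$ be a centered random variable with variance $r^2$ and finite
moments $m_k=\E X^k$. Its cumulants $c_k$ are given by the identity of
formal power series
\begin{equation}\label{eq:formal}
\sum_{k\ge0}\frac{m_k}{k!}z^k=\exp\Big(\sum_{k\ge2}\frac{c_k}{k!}z^k\Big).
\end{equation}
They are the derivatives of $\log\E e^{zX}$ at $0$ whenever this function
is finite near $0$. In particular, $m_2=c_2=r^2$.

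\begin{definition}[\cite{KSST}]
A number $\alpha\ge0$ is an \emph{analytic standardized moment} of $X$ if
the sequence $a_k=m_k$ satisfies
\begin{equation}\label{eq:growth}
\frac{|a_k|}{k!}\le\frac{r^2}{2}\,(\alpha r)^{k-2}
\qquad\text{for all }k\ge3 .
\end{equation}
It is an \emph{analytic standardized cumulant} if $a_k=c_k$ satisfies
\eqref{eq:growth}. The statistic $t$ has either property with respect to
a set $\V\subset\R^p$ if $\inner{v,t-\E t}$ has it for every $v\in\V$.
\end{definition}

Both sides of \eqref{eq:growth} are homogeneous of degree $k$, so
rescaling $X$ does not change $\alpha$. We read $1/0$ as $+\infty$ in all
thresholds below.

\subsection{An Extremal Example}\label{sec:example}

Fix $\alpha>0$. Let $t$ be the sum of $N$ independent exponential
variables of mean $\alpha$, where $N$ is an independent Poisson variable
of mean $1/(2\alpha^2)$. Take the law of $t$ both as the base measure and
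as $D$. Then $\stheta=0$, $\E t=1/(2\alpha)$, and for $\theta<1/\alpha$,
\[
\Loss(\theta)-\Loss(0)
=\frac{1}{2\alpha^2}\Big(\frac{1}{1-\alpha\theta}-1-\alpha\theta\Big)
=\frac{\theta^2}{2(1-\alpha\theta)} .
\]
Thus $t$ has variance $1$ and cumulants $c_k=\frac12k!\,\alpha^{k-2}$ for
$k\ge2$, so \eqref{eq:growth} holds with equality. The excess loss is
larger than $\frac34\theta^2$ as soon as $\theta>1/(3\alpha)$.

\subsection{The Quadratic Bounds}

\begin{theorem}\label{thm:strong}
(Almost Strong Convexity) Suppose that, under $\stheta$, the statistic
$t$ has analytic standardized moment or cumulant $\alpha$ with respect to
$\V$. Let $\theta-\stheta\in\V$. If
\[
\Loss(\theta)-\Loss(\stheta)\le\frac{1}{36\alpha^2}
\qquad\text{or}\qquad
\Fish{\theta-\stheta}^2\le\frac{1}{9\alpha^2},
\]
then
\[
\frac14\Fish{\theta-\stheta}^2\ \le\ \Loss(\theta)-\Loss(\stheta)
\ \le\ \frac34\Fish{\theta-\stheta}^2 .
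\]
\end{theorem}

Since $36<65$ and $9<16$, this contains \cite[Theorem~3.4]{KSST}. The
example in Section~\ref{sec:example} shows that $9$ cannot be replaced by
a smaller number.

By \eqref{eq:reduce}, the theorem under the Fisher precondition is the
following statement about one random variable.

\begin{lemma}\label{lem:one}
(One Variable) Let $X$ be centered, with variance $r^2$ and analytic
standardized moment or cumulant $\alpha$. If $\alpha r\le1/3$, then
\[
\frac{r^2}{4}\ \le\ \log\E e^X\ \le\ \frac{3r^2}{4}.
\]
\end{lemma}

The constants have a simple origin. The quadratic term of either
expansion is $r^2/2$, and for $\alpha r\le1/3$ the later terms add up to
at most $r^2/4$ in absolute value.

\section{Sparsity}\label{sec:sparse}

Let $S$ be the support of $\stheta$ and let $s=|S|$. Write $v_S$ for the
vector which agrees with $v$ on $S$ and vanishes elsewhere. The relevant
directions now form the cone
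\begin{equation}\label{eq:cone}
\V=\{v:\One{v_{S^C}}\le3\One{v_S}\}.
\end{equation}

\begin{assumption}\label{ass:RE}
(Restricted Fisher Eigenvalue) There is a $\kappa>0$ such that
$\Fish{v}\ge\kappa\|v_S\|_2$ for all $v\in\V$.
\end{assumption}

Let $\widehat\E$ denote the sample average. For $\lambda>0$, let
$\htheta$ be any minimizer over $\Theta$ of
\begin{equation}\label{eq:lasso}
\widehat\E[-\log P(t|\theta)]+\lambda\One{\theta}.
\end{equation}

\begin{theorem}\label{thm:risk}
(Risk) Let $\alpha$ be an analytic standardized moment or cumulant under
$\stheta$ with respect to the cone \eqref{eq:cone}. Suppose that
Assumption~\ref{ass:RE} holds, that
$\|\E_Dt-\widehat\E t\|_\infty\le\lambda/2$, and that
\begin{equation}\label{eq:lambda}
\lambda\le\frac{1}{54\alpha^2\One{\stheta}}
\qquad\text{or}\qquad
\lambda<\frac{\kappa}{18\alpha\sqrt s}.
\end{equation}
Then
\[
\frac14\Fish{\htheta-\stheta}^2\le\Loss(\htheta)-\Loss(\stheta)
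\le\frac{9s\lambda^2}{\kappa^2}
\qquad\text{and}\qquad
\One{\htheta-\stheta}\le\frac{24s\lambda}{\kappa^2}.
\]
\end{theorem}

The first alternative in \eqref{eq:lambda}, with $100$ in place of $54$,
is the hypothesis of \cite[Theorem~4.2]{KSST}. The second does not
involve $\One{\stheta}$. It uses the linear growth of a convex loss away
from its minimum, a familiar way to localize an estimator; compare
\cite[Theorem~5]{Bach} for logistic regression.

\begin{thebibliography}{9}

\bibitem{Bach}
F.~Bach. Self-concordant analysis for logistic regression.
\emph{Electronic Journal of Statistics}, 4:384--414, 2010.

\bibitem{Bernstein}
S.~Bernstein. \emph{The Theory of Probabilities}. Gostekhizdat, Moscow,
1946.

\bibitem{BRT}
P.~J. Bickel, Y.~Ritov, and A.~B. Tsybakov. Simultaneous analysis of
Lasso and Dantzig selector. \emph{Annals of Statistics}, 37:1705--1732,
2009.

\bibitem{DJS}
H.~D\"oring, S.~Jansen, and K.~Schubert. The method of cumulants for the
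normal approximation. arXiv:2102.01459, 2021.

\bibitem{FGL}
X.~Fan, I.~Grama, and Q.~Liu. Cram\'er large deviation expansions for
martingales under Bernstein's condition. arXiv:1210.2198, 2012.

\bibitem{KSST}
S.~M. Kakade, O.~Shamir, K.~Sridharan, and A.~Tewari. Learning
exponential families in high-dimensions: Strong convexity and sparsity.
In \emph{AISTATS}, PMLR 9:381--388, 2010. Numbering refers to
arXiv:0911.0054.

\bibitem{Liu}
S.~Liu, A.~Ayoub, F.~Sentenac, X.~Tan, and C.~Szepesv\'ari. Almost free:
Self-concordance in natural exponential families and an application to
bandits. In \emph{NeurIPS}, 2024. arXiv:2410.01112.

\bibitem{OB}
D.~Ostrovskii and F.~Bach. Finite-sample analysis of M-estimators using
self-concordance. arXiv:1810.06838, 2018.

\end{thebibliography}

\section{Appendix}

\subsection{Proofs for Section~\ref{sec:strong}}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
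Let $a_k$ be the sequence which satisfies \eqref{eq:growth}. Then
\[
\sum_{k\ge3}\frac{|a_k|}{k!}\le\frac{r^2}{2}\sum_{j\ge1}3^{-j}
=\frac{r^2}{4},
\qquad\text{so}\qquad
A:=\sum_{k\ge2}\frac{a_k}{k!}\in\Big[\frac{r^2}{4},\frac{3r^2}{4}\Big].
\]
Hence $\sum_{k\ge0}m_k/k!$ converges absolutely, to $1+A$ in the moment
case and to $e^A$ in the cumulant case. (For the latter, expand the right
side of \eqref{eq:formal} at $z=1$ and group the terms by degree; their
absolute values sum to $\exp(\sum_{k\ge2}|c_k|/k!)<\infty$.) The even
terms show that $\E\cosh X<\infty$. Since $e^{|X|}\le2\cosh X$, dominated
convergence gives $\E e^X=\sum_{k\ge0}m_k/k!$. This proves both bounds in
the cumulant case and, as $1+A\le e^A$, the upper bound in the moment
case.

For the lower bound in the moment case, \eqref{eq:growth} gives
$|m_3|\le r^2$ and $r^4\le m_4\le\frac43r^2$. Using
$e^x\ge1+x+x^2/2+x^3/6$ for real $x$, and then $\log(1+y)\ge y-y^2/2$ for
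$y\ge0$, we get
\[
\log\E e^X\ \ge\ \log\Big(1+\frac{r^2}{3}\Big)
\ \ge\ \frac{r^2}{3}-\frac{r^4}{18}
\ \ge\ \frac{7r^2}{27}\ \ge\ \frac{r^2}{4}.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Take $X$ as in \eqref{eq:reduce}, so that $r=\Fish{\theta-\stheta}$. If
$\alpha r\le1/3$, the lemma is the claim. Otherwise put
$u=1/(3\alpha r)<1$. Jensen's inequality and the lemma, applied to $uX$,
give
\begin{equation}\label{eq:linear}
\Loss(\theta)-\Loss(\stheta)=\log\E e^X\ \ge\ \frac1u\log\E e^{uX}
\ \ge\ \frac{ur^2}{4}=\frac{r}{12\alpha}\ >\ \frac{1}{36\alpha^2},
\end{equation}
so neither precondition holds.
\end{proof}

\subsection{Proofs for Section~\ref{sec:sparse}}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Put $\Delta=\htheta-\stheta$, $r=\Fish{\Delta}$ and
$R=\Loss(\htheta)-\Loss(\stheta)\ge0$. Comparing the values of
\eqref{eq:lasso} at $\htheta$ and $\stheta$ gives
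\[
R\le\inner{\Delta,\widehat\E t-\E_Dt}
+\lambda\One{\stheta}-\lambda\One{\htheta}
\le\lambda\sum_i\Big(\tfrac12|\Delta_i|+|\stheta_i|-|\htheta_i|\Big).
\]
For $i\notin S$ the summand is $-\frac12|\Delta_i|$. For $i\in S$ the
triangle inequality bounds it both by $\frac32|\Delta_i|$ and by
$\frac32|\stheta_i|$. Therefore
\begin{equation}\label{eq:basic}
R+\frac\lambda2\One{\Delta_{S^C}}
\le\frac{3\lambda}{2}\min\{\One{\Delta_S},\One{\stheta}\}.
\end{equation}
In particular $\Delta\in\V$. Assumption~\ref{ass:RE} then gives
$\One{\Delta_S}\le\sqrt s\,\|\Delta_S\|_2\le\sqrt s\,r/\kappa$, and so
\begin{equation}\label{eq:upper}
R\le\frac{3\lambda\sqrt s}{2\kappa}\,r .
\end{equation}

Under the first alternative in \eqref{eq:lambda}, inequality
\eqref{eq:basic} gives $R\le1/(36\alpha^2)$. Under the second we have
$\alpha r\le1/3$, since otherwise \eqref{eq:linear} would give
$R\ge r/(12\alpha)$, contradicting \eqref{eq:upper}. In both cases
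Theorem~\ref{thm:strong} applies, and $r^2/4\le R$. Together with
\eqref{eq:upper}, this gives $r\le6\lambda\sqrt s/\kappa$ and then
$R\le9s\lambda^2/\kappa^2$. Finally,
\[
\One{\Delta}\le4\One{\Delta_S}\le\frac{4\sqrt s\,r}{\kappa}
\le\frac{24s\lambda}{\kappa^2}.
\qedhere
\]
\end{proof}

\end{document}
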